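# A Short Proof of the Regret Bound for Fourier Online AUC Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ding, Liu, Zhao and Hoi analyzed the Fourier Online AUC Maximization (FOAM) algorithm through the uniform approximation theorem for random Fourier features. We give a short, self-contained proof of their $O(\sqrt T)$ regret bound that needs no uniform approximation. The bound holds for all comparators once it holds for the hardest one, and that comparator does not depend on the random features. Its approximation cost is a single weighted average of kernel errors, which Jensen's and Markov's inequalities control. The proof uses no net, no union bound and no external concentration theorem. It also improves the result: $32T\ln(2/\delta)$ frequencies suffice for confidence $1-\delta$, whatever the dimension and diameter of the data. The published statement contains slips that make it false as printed. We demonstrate this by examples and prove the corrected statement in full.**

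## I. Introduction

The area under the ROC curve (AUC) is a standard measure of performance on imbalanced data. Maximizing it online is awkward, because each new instance must be compared with earlier instances of the other class. The FOAM algorithm of Ding et al. [1] keeps a small buffer for each class, replaces the Gaussian kernel by random Fourier features, and runs gradient descent on the resulting linear model.

The main guarantee for FOAM, [1, Theorem 1], is a high-probability $O(\sqrt T)$ regret bound against every kernel expansion over the data. Most of the work in its proof is done by a cited theorem of Rahimi and Recht [2], which approximates the kernel uniformly on the input domain. That theorem is proved by covering the domain with a net, applying Hoeffding's inequality and a union bound, estimating a random Lipschitz constant, and optimizing the radius of the net.

We replace all of this by two observations.

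1. *One comparator is enough.* If the terms that depend on the comparator are moved to one side of the regret inequality, only the minimizer of that side matters. This minimizer is independent of the features.
2. *An average error is enough.* For that comparator, the kernel errors enter only through an average with fixed weights. By convexity, the average inherits any exponential moment bound shared by its terms, however dependent they are.

As in the statement in [1], the data stream is arbitrary but is fixed before the features are drawn. The separate bound in [1] for the Nyström method is not treated here.

Section II discusses earlier analyses, and Section III fixes notation. Section IV states the theorem and relates it to the published version. Section V shows why that version needs correction, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

Three lines of work bear on our argument.

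**Regret via Uniform Approximation.** The analysis in [1] follows that of Lu et al. [3] for pointwise losses. It lifts the comparator to the feature space, applies Zinkevich's gradient descent inequality [4], and invokes [2]. Later analyses of multi-kernel learning [5] and pairwise learning [6] also rely on [2]. We keep the first two steps and remove the third.

For a fixed stream, a familiar shortcut is to apply Hoeffding's inequality and a union bound to the entries of the kernel matrix. This gives failure probability $T^2e^{-m\epsilon^2/2}$ for $m$ frequencies and accuracy $\epsilon$. It does not recover the full guarantee of [1], whose failure probability is independent of $T$ for given $m$ and $\epsilon$, and vanishes with the diameter of the data. It also costs a factor $\log T$ in the number of frequencies, which our proof avoids.

**Approximation on Average.** The closest antecedent of our approach is a second paper of Rahimi and Recht [7]. It approximates one fixed function in $L^2$ by McDiarmid's inequality and deduces batch risk bounds. Sutherland and Schneider [8] treat the $L^2$ error of the kernel with the same tool. In online learning, Li and Liao [9] and Rokhlin and Gurtovaya [10] approximate a fixed comparator, for bandit kernel selection and for expected square-loss regret, respectively. The guarantee needed here holds with high probability for all comparators at once, and we obtain it from scalar estimates alone.

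**Exponential Moments.** Using Jensen's inequality to bound an average of dependent variables goes back to Hoeffding [11, Section 5]. Symmetrization by an independent copy [12] and comparison with a regularized minimizer are also standard. We claim none of these devices. Our contribution is to show that together they prove the whole FOAM guarantee.

## III. Algorithm

### A. Problem Setting

Fix a stream $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$, $t=1,\dots,T$, whose instances lie in a ball of diameter $R>0$. Let
$$\kappa(\mathbf x,\mathbf x')=\exp\big(-\|\mathbf x-\mathbf x'\|^2/2\sigma^2\big).$$
Let $\ell:\mathbb R\to\mathbb R$ be convex and $L$-Lipschitz, and let $\ell'$ be a fixed choice of subgradient.

The learner maintains one buffer per class by reservoir sampling. Write $B_t$ for the set of indices held at round $t$ in the buffer of class $-y_t$. These sets depend only on the labels and the sampler's own coins, which is all we use about them. The loss of a function $f$ at round $t$ is
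$$\mathcal L_t(f)=\frac1{|B_t|}\sum_{i\in B_t}\ell\big(y_t(f(\mathbf x_t)-f(\mathbf x_i))\big).$$
Averages over an empty buffer are zero.

The comparators are the functions $f_\alpha=\sum_{j=1}^T\alpha_j\kappa(\cdot,\mathbf x_j)$ with $\alpha\in\mathbb R^T$. Following [1], we write $\|f_\alpha\|_1=\|\alpha\|_1$.

### B. Random Fourier Features and the Update

FOAM draws independent frequencies $\mathbf u_1,\dots,\mathbf u_m\sim\mathcal N(0,\sigma^{-2}I)$ and sets
$$\mathbf z(\mathbf x)=m^{-1/2}\big(\cos(\mathbf u_k^\top\mathbf x),\ \sin(\mathbf u_k^\top\mathbf x)\big)_{k=1}^m,\qquad \mathbf z_t=\mathbf z(\mathbf x_t).$$
Thus $\|\mathbf z_t\|=1$. We identify a vector $\mathbf w$ with the function $\mathbf w^\top\mathbf z(\cdot)$. Starting from $\mathbf w_1=\mathbf 0$, the update is $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf g_t$, where
$$\mathbf g_t=\frac1{|B_t|}\sum_{i\in B_t}\ell'\big(y_t\mathbf w_t^\top(\mathbf z_t-\mathbf z_i)\big)\,y_t(\mathbf z_t-\mathbf z_i)$$
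is a subgradient of $\mathcal L_t$ at $\mathbf w_t$. Put
$$G=\max_t\|\mathbf g_t\|\le 2L,\qquad \mathrm{Reg}(f)=\sum_{t=1}^T\big[\mathcal L_t(\mathbf w_t)-\mathcal L_t(f)\big].$$

This is the update analyzed in [1]. The pseudocode there omits the factor $m^{-1/2}$, which the kernel approximation requires, and halves the gradient. Both changes only rescale $\eta$, and our theorem covers every $\eta>0$.

## IV. Theoretical Analyses

### A. Regret Bound for FOAM

**Theorem 1.** Let $\eta,\epsilon>0$ and $v=\min\{2,R^2/\sigma^2\}$. With probability at least $1-2\exp(-m\epsilon^2/(4v))$, every comparator $f^*$ simultaneously satisfies
$$\mathrm{Reg}(f^*)\le\frac{\|f^*\|_1^2}{2\eta}+\frac\eta2G^2T+2\epsilon LT\|f^*\|_1.\tag{1}$$
In particular, for $\eta=1/\sqrt T$ and $\epsilon=1/(2\sqrt T)$,
$$\mathrm{Reg}(f^*)\le\Big(\frac{\|f^*\|_1^2+G^2}{2}+L\|f^*\|_1\Big)\sqrt T.\tag{2}$$

**Remark.** Since $v\le2$, inequality (2) holds with probability at least $1-\delta$ as soon as $m\ge32T\ln(2/\delta)$. The route through [2] asks for $m$ of order $dT\log\big(dR^2T/(\sigma^2\delta)\big)$.

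The probability in Theorem 1 implies the form used in [1].

**Corollary 1.** For all $\eta,\epsilon>0$, the probability that (1) fails for some $f^*$ is at most
$$\frac{16R^2}{\sigma^2\epsilon^2}\exp\Big(-\frac{m\epsilon^2}{8}\Big)\ \le\ 2^8\frac{dR^2}{\sigma^2\epsilon^2}\exp\Big(-\frac{m\epsilon^2}{4(d+1)}\Big).\tag{3}$$

**Remark.** Uniform approximation would also handle a stream chosen after seeing the frequencies. That extension is not stated in [1], and we do not claim it. No dimension-free bound is possible in that model: when $d>m$, an adversary can give opposite labels to two points whose difference is orthogonal to every $\mathbf u_k$.

### B. Relation to the Published Statement

As printed, [1, Theorem 1] asserts that
$$\mathrm{Reg}(f^*)\le\Big(\frac{\|f^*\|_1+L^2}{2}+L\Big)\sqrt T,\tag{4}$$
except with probability
$$2^8\Big(\frac{dR}{\sigma^2\epsilon}\Big)^2\exp\Big(-\frac{m\epsilon^2}{4(d+1)}\Big).\tag{5}$$

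The argument in [1] reaches the bound $\|\mathbf w^*\|^2/(2\eta)+\eta L^2T/2+2\epsilon LT\|f^*\|_1$, where the lifted comparator $\mathbf w^*$ has norm at most $\|f^*\|_1$. It then substitutes the values of $\eta$ and $\epsilon$ used in (2). The differences from our statement come from three slips.

- The substitution loses a factor $\|f^*\|_1$ in two terms.
- The symbol $L$ denotes both the Lipschitz constant of $\ell$ and the gradient bound $G$.
- The prefactor in [2] is $2^8(\sigma_pR/\epsilon)^2$ with $\sigma_p^2=d/\sigma^2$, whereas (5) puts $d/\sigma^2$ in place of $\sigma_p$.

Correcting these slips gives exactly (2), with the failure probability on the right of (3). Theorem 1 and Corollary 1 therefore prove the corrected theorem with no loss in any constant.

They also give the printed formulas where the slips are harmless. Inequality (2) implies (4) when $\|f^*\|_1\le1$ and $G\le L$. The left side of (3) is at most (5) when $\sigma\le4d$. In general, however, the printed statement is false.

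## V. Counterexamples to the Printed Statement

This section is not used in the proof of Theorem 1.

### A. A Stream with Two Points

Choose $\mathbf a,\mathbf b$ with $\kappa(\mathbf a,\mathbf b)=1/4$. Present $(\mathbf b,-1)$ followed by $n=T-1$ copies of $(\mathbf a,+1)$, where $n\ge16$ is an even square. For $A>0$, take
$$f^*=A\kappa(\cdot,\mathbf a),\qquad M=3A/4,\qquad \ell(s)=8|s-M|.$$
Then $L=8$, $\|f^*\|_1=A$, and $f^*$ has zero loss.

The learner's margin $s_t=\mathbf w_t^\top(\mathbf z(\mathbf a)-\mathbf z(\mathbf b))$ starts at $s_2=0$. In each round it takes a step of length $q=8\eta\|\mathbf z(\mathbf a)-\mathbf z(\mathbf b)\|^2$ in the direction of $M$. The law of $q$ has no atoms, so almost surely the margin never equals $M$.

Since $|s_t-M|+|s_{t+1}-M|\ge q$, the regret is at least $4qn$. This is at least $4M\sqrt n$ if $q\ge M/\sqrt n$. Otherwise, the first $\sqrt n$ positive instances alone cost at least
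$$8M\sum_{k=0}^{\sqrt n-1}\big(1-k/\sqrt n\big)\ge4M\sqrt n.$$
So, almost surely,
$$\mathrm{Reg}(f^*)\ge\max\{4qn,\ 3A\sqrt n\}.$$

- *No step size gives (4).* For $A=100$, the regret is at least $300\sqrt n$ for every $\eta$ and $m$. The right side of (4) is $90\sqrt T$, and (5) tends to zero as $m\to\infty$.
- *$G$ cannot be replaced by $L$ in (2).* Take $A=1$ and $\eta=1/\sqrt T$. As $m\to\infty$, we have $4qn\to48n/\sqrt T$ in probability. This exceeds $40.5\sqrt T$, the value of the bound with $L$ in place of $G$.
- *The prefactor in (5) is wrong.* Take $A=m=1$ and $\eta=1/\sqrt T$. With positive probability $qn\le M/2$, and then the regret is at least $3n$. For a large fixed $T$, this violates both (2) and (4). Multiplying $\mathbf a,\mathbf b,R,\sigma$ by a large constant $c$ leaves that probability unchanged but divides (5) by $c^2$.

### B. The Hinge Loss

Bound (4) also fails for $\ell(s)=\max\{0,1-s\}$ with $\eta=1/\sqrt T$. Let $d=\sigma=1$ and $h=T^{-1/4}/2$. Present $(0,-1)$, then $T-2$ copies of $(h,+1)$, then $(1,+1)$. The comparator
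$$f^*=\frac{\kappa(\cdot,1)}{\kappa(h,1)-\kappa(0,1)}$$
has zero loss and $\|f^*\|_1=O(T^{1/4})$. So (4) would give regret $O(T^{3/4})$.

On the other hand, $\mathbb E\|\mathbf z(h)-\mathbf z(0)\|^2=2-2e^{-h^2/2}\le h^2$. With probability tending to one as $m\to\infty$, this squared distance is at most $2h^2$. The learner's margin on the pair $(h,0)$ then stays below $2\eta h^2T=1/2$ during the $T-2$ middle rounds, and the regret is at least $(T-2)/2$.

## VI. Conclusion

The regret bound for FOAM does not require the random features to approximate the kernel everywhere, or even at every pair of data points. One weighted average of the errors suffices, and its weights can be chosen before the features are drawn. This gives an elementary proof of the corrected theorem of [1]. It also removes the dimension, the diameter and a factor $\log T$ from the sufficient number of frequencies.

## VII. Appendix

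### A. Proof of Theorem 1

Write $\Delta_{ij}=\mathbf z_i^\top\mathbf z_j-\kappa(\mathbf x_i,\mathbf x_j)$.

**Lemma 1.** If $c_{ij}\ge0$ are constants with $\sum_{i,j}c_{ij}\le C$, then
$$\Pr\Big(\sum_{i,j}c_{ij}|\Delta_{ij}|>\epsilon C\Big)\le2\exp\Big(-\frac{m\epsilon^2}{4v}\Big).$$

*Proof.* Fix $i,j$ and let $r=\|\mathbf x_i-\mathbf x_j\|/\sigma$. The inner product $\mathbf z_i^\top\mathbf z_j$ is the mean of $m$ independent copies of $X=\cos(r\xi)$, where $\xi\sim\mathcal N(0,1)$. Moreover, $\mathbb EX=e^{-r^2/2}=\kappa(\mathbf x_i,\mathbf x_j)$.

Let $X'=\cos(r\xi')$ be an independent copy. Then $X-X'$ is symmetric and $|X-X'|\le\min\{2,r|\xi-\xi'|\}$. By Jensen's inequality, for every real $s$,
$$\mathbb Ee^{s(X-\mathbb EX)}\le\mathbb E\cosh\big(s(X-X')\big)\le\min\{\cosh2s,\ e^{s^2r^2}\}\le e^{vs^2}.$$
Independence and $e^{|a|}\le e^a+e^{-a}$ now give $\mathbb Ee^{sm|\Delta_{ij}|}\le2e^{mvs^2}$ for $s>0$.

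The lemma is trivial if all weights vanish. Otherwise we may assume $\sum c_{ij}=C=1$. By Markov's inequality and the convexity of the exponential,
$$\Pr\Big(\sum c_{ij}|\Delta_{ij}|>\epsilon\Big)\le e^{-sm\epsilon}\sum c_{ij}\,\mathbb Ee^{sm|\Delta_{ij}|}\le2e^{m(vs^2-s\epsilon)}.$$
Take $s=\epsilon/(2v)$. □

*Proof of Theorem 1.* Condition on the index sets $B_1,\dots,B_T$, which are independent of the frequencies. Define
$$\Phi(\alpha)=\sum_t\mathcal L_t(f_\alpha)+\frac{\|\alpha\|_1^2}{2\eta}+2\epsilon LT\|\alpha\|_1.$$
The first sum is Lipschitz in $\alpha$, so $\Phi$ is continuous and coercive. From now on let $\alpha$ be a minimizer of $\Phi$. It does not depend on the frequencies. Inequality (1) holds for all comparators exactly when
$$\sum_t\mathcal L_t(\mathbf w_t)\le\Phi(\alpha)+\frac\eta2G^2T.\tag{6}$$

Let $\mathbf w^*=\sum_j\alpha_j\mathbf z_j$, so that $\|\mathbf w^*\|\le\|\alpha\|_1$. Convexity and the update rule give
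$$\mathcal L_t(\mathbf w_t)-\mathcal L_t(\mathbf w^*)\le\mathbf g_t^\top(\mathbf w_t-\mathbf w^*)=\frac{\|\mathbf w_t-\mathbf w^*\|^2-\|\mathbf w_{t+1}-\mathbf w^*\|^2}{2\eta}+\frac\eta2\|\mathbf g_t\|^2.$$
Summing over $t$,
$$\sum_t\big[\mathcal L_t(\mathbf w_t)-\mathcal L_t(\mathbf w^*)\big]\le\frac{\|\alpha\|_1^2}{2\eta}+\frac\eta2G^2T.\tag{7}$$

Next, $\mathbf w^{*\top}\mathbf z_i-f_\alpha(\mathbf x_i)=\sum_j\alpha_j\Delta_{ij}$. Since $\ell$ is $L$-Lipschitz,
$$\sum_t\big[\mathcal L_t(\mathbf w^*)-\mathcal L_t(f_\alpha)\big]\le\sum_t\frac L{|B_t|}\sum_{i\in B_t}\sum_j|\alpha_j|\big(|\Delta_{tj}|+|\Delta_{ij}|\big).\tag{8}$$
The weights on the right are constants with total at most $2LT\|\alpha\|_1$. By Lemma 1, the right side is at most $2\epsilon LT\|\alpha\|_1$ with probability at least $1-2\exp(-m\epsilon^2/(4v))$. On that event, adding (7) and (8) gives (6). The probability bound is the same for every realization of the buffers, so it holds unconditionally. □

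### B. Proof of Corollary 1

*Proof.* If $\epsilon\ge2$, then $|\Delta_{ij}|\le\epsilon$ always, so (7) and (8) give (1) with certainty. Suppose $\epsilon<2$, and put $\rho=R/\sigma$.

If $\rho\ge1$, the left side of (3) is at least $2e^{-m\epsilon^2/8}$, and the claim follows from $v\le2$.

If $\rho<1$, then $v=\rho^2$. With $a=m\epsilon^2/(8\rho^2)$, the failure probability in Theorem 1 is
$$2e^{-2a}\le\frac2a\,e^{-a}\le\frac{16\rho^2}{\epsilon^2}\,e^{-m\epsilon^2/8}.$$

Finally, the inequality in (3) holds because $d\ge1$. □
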